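# No Kernel Machine Learns a Long Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Laurent, von Brecht and Bresson proved that a nearest neighbor rule on fixed features cannot classify rare subcategories. We show that every kernel machine fails, in cross-entropy, once categories contain many subcategories. Under Zipf frequencies with exponent $\alpha$, a feature learner attains the scaling exponent $1-1/\alpha$. The best fixed kernel attains $\Theta(\log L/\log n_w)$, where $L$ is the sentence length and $n_w$ the vocabulary size.

The lower bound follows from a theorem about arbitrary collections of tasks. If two training points and two test points from a random task look independent, then kernel machines perform at chance. This theorem places no restriction on norm, dimension or conditioning, and it lets the input distribution depend on the task. It becomes false if four points are replaced by three.

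## 1 Introduction

Laurent, von Brecht and Bresson [1] argue that long-tailed data force a learner to learn features. In their model, words are grouped into hidden concepts, and a rare subcategory can be recognized once the grouping is known. They prove that the nearest neighbor rule fails for every task-independent feature map. For linear classifiers, which are the usual way of using fixed features, their evidence is experimental.

There is a general obstacle to proving such a statement. A kernel machine predicts with a linear combination of the functions $K(\cdot,\mathbf x_1),\dots,K(\cdot,\mathbf x_N)$ attached to its training points. Standard sample complexity bounds assume that all tasks share an input distribution. The span is then independent of the task, and one can count dimensions. In a latent variable model, however, the inputs reveal the task, and the span can adapt to it. For an extreme example, suppose that the target is a parity and that a few inputs are tokens naming that parity. A suitable kernel puts the target in the span as soon as one token appears, although parities have no low-dimensional representation.

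We give a criterion that rules out such adaptation. Draw a task at random, then draw two training points and two test points from it. If their joint law is within total variation $\eta$ of a fixed product law, then every kernel machine needs $\eta^{-\Omega(1)}$ samples to improve on chance. The training set as a whole may determine the task completely, and the coefficients may be chosen by an oracle. Applied to long-tailed data, the criterion gives a superpolynomial gap between fixed and learned features. It also determines the scaling exponent of the best kernel up to a constant factor.

Section 2 describes the data model and Section 3 states the main results. Section 4 gives non-asymptotic bounds for arbitrary frequencies. Section 5 outlines the proof and Section 6 lists what remains open. Complete proofs are in the appendix.

**Related work.** Dimension arguments give lower bounds for all kernels under the square loss [2, 3, 4]. They use a common input distribution, or a common component of the input distributions [5]. For task-dependent inputs, the bounds known to us restrict the norm or the number of features [5, 6, 7], treat particular kernels [8, 9], or fix the classification rule [1]. The recent distribution-free separation of Barzilai [10] concerns the dimension of the feature map. To our knowledge, no earlier result bounds the sample complexity of unrestricted kernel machines when the input distributions of different tasks are nearly disjoint.

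Feldman [11] explained why long tails reward memorization. Hutter [12] derived the exponent $1-1/\alpha$ for a learner that recognizes repeated items, and Cagnetta, Kang and Wyart [13] study power laws in hierarchical data. Bordelon, Atanasov and Pehlevan [14] compare the exponents of lazy and feature-learning dynamics in a solvable model. Our comparison is with all kernels at once.

The proof borrows several ideas. Rescaling a matrix into a balanced position comes from Forster's sign-rank bound [15]. Splitting a matrix into a low-rank and a sparse part through a nuclear norm penalty comes from robust PCA [16]. The four-point condition is an analogue of the four-cycle condition for quasirandom graphs [17]. Hiding an assignment behind a $k$-wise uniform distribution is familiar from pattern matrices [18] and planted constraint satisfaction [19].

## 2 The Data Model

We keep the generative mechanism of [1], but allow any number of subcategories per category instead of two.

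The vocabulary $\mathcal V$ has $n_w$ words and the set $\mathcal C$ has $n_c\ge2$ concepts. An *equipartition* $\varphi:\mathcal V\to\mathcal C$ assigns $s_c=n_w/n_c$ words to each concept. Sentences are elements of $\mathcal X=\mathcal V^L$. A sequence of concepts $\mathbf c\in\mathcal C^L$ *generates* a sentence by drawing the words independently, the $\ell$-th one uniformly from $\varphi^{-1}(\mathbf c(\ell))$.

There are $R\ge 2$ categories, and subcategories have frequencies $p_1\ge p_2\ge\dots\ge0$ that sum to one. A *task* consists of a uniformly random equipartition $\varphi$ and independent uniformly random sequences $\mathbf c_{r,j}\in\mathcal C^L$, for $1\le r\le R$ and $j\ge1$. To draw an example, pick the label $r$ uniformly, pick $j$ with probability $p_j$, and let $\mathbf c_{r,j}$ generate the sentence. The training set consists of $N$ independent examples, with sentences $\mathbf x_1,\dots,\mathbf x_N$.

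A score function $F:\mathcal X\to\mathbb R^R$ has test cross-entropy
$$\mathrm{ce}(F)=\mathbb E_{(\mathbf x,r)}\Big[\log\sum_{r'}e^{F_{r'}(\mathbf x)}-F_r(\mathbf x)\Big].$$
Uniform guessing gives $\log R$. For a finite set $I$ of indices, $\mathrm{ce}_I(F)$ denotes the same quantity when the test subcategory $j$ is uniform in $I$.

Let $K:\mathcal X\times\mathcal X\to\mathbb R$ be any function chosen before the task. A *kernel machine* outputs an element of
$$\mathcal F_K=\big\{F:\ F_r\in\operatorname{span}\{1,K(\cdot,\mathbf x_1),\dots,K(\cdot,\mathbf x_N)\}\text{ for all }r\big\}.$$
This covers the scores of support vector machines, ridge regression and $\ell_2$-regularized softmax regression on any fixed feature map. It also covers kernel PCA followed by a linear classifier. Our lower bounds apply to
$$\mathrm{ce}^\star(K)=\mathbb E\inf_{F\in\mathcal F_K}\mathrm{ce}(F),\qquad \mathrm{ce}_I^\star(K)=\mathbb E\inf_{F\in\mathcal F_K}\mathrm{ce}_I(F),$$
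where the expectation is over the task and the training set.

## 3 Statement and Discussion of Main Results

We begin with a concrete case. Each category has one familiar subcategory and $n_w$ unfamiliar ones.

**Theorem 1.** *Fix $n_c$ and $R$. Let $L=\lceil2\log_2n_w\rceil$ and $I=\{2,\dots,n_w+1\}$. Let $p_1=1/2$ and $p_j=1/(2n_w)$ for $j\in I$. There are constants $c,C>0$ such that, for all large $n_w$:*

*(a) If $N\le|\mathcal X|^c$, then $\mathrm{ce}_I^\star(K)\ge0.99\log R$ for every $K$.*

*(b) With $N=\lceil Cn_w\log n_w\rceil$, a polynomial-time feature learner achieves $\mathbb E\,\mathrm{ce}_I\le0.01$.*

**Interpretation:** A learner that recovers the concepts needs a nearly linear number of samples. A kernel machine needs $n_w^{\Omega(\log n_w)}$, which is a fixed power of the number of all possible sentences.

For Zipf frequencies, the same phenomenon changes the exponent of the learning curve.

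**Theorem 2.** *Fix $n_c$, $R$ and $\alpha>1$, and let $p_j\propto j^{-\alpha}$. There are constants $c,C>0$ such that the following holds whenever $L^C\le n_w$ and $n_w^C\le N\le e^{\sqrt L}$. Put $\kappa=\log L/\log n_w$.*

*(a) Every $K$ satisfies $\mathrm{ce}^\star(K)\ge N^{-C\kappa}$.*

*(b) Regularized softmax regression with a polynomial kernel achieves $\mathbb E\,\mathrm{ce}\le N^{-c\kappa}$.*

*(c) A polynomial-time feature learner achieves $\mathbb E\,\mathrm{ce}\le CN^{-(1-1/\alpha)}$.*

For instance, take $L=\lceil(\log n_w)^3\rceil$ and let the vocabulary grow. The exponent of the best kernel tends to zero, while that of the feature learner does not change.

**Main Theorem:** Both lower bounds come from a statement that involves neither words nor concepts.

Let $\mathcal X$ and $\mathcal Z$ be arbitrary finite sets. A random task $\theta$ specifies a distribution $Q_\theta$ of training points on $\mathcal Z$, and distributions $P_{\theta,1},\dots,P_{\theta,R}$ of test points on $\mathcal X$, one per category. We call the task *four-point $\eta$-independent* if there are fixed, fully supported distributions $Q$ and $P$ such that
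$$d_{TV}\Big(\mathbb E_\theta\big[Q_\theta^{\otimes2}\otimes P_{\theta,r}^{\otimes2}\big],\ Q^{\otimes2}\otimes P^{\otimes2}\Big)\le\eta\qquad\text{for every }r.\tag{1}$$

Write $P[f]$ for the mean of $f$ under $P$, and let $\bar F=\frac1R\sum_rF_r$. Define
$$\mathrm{hinge}(F)=\frac1R\sum_rP_{\theta,r}\big[(1-F_r+\bar F)_+\big].$$
Given $\theta$, draw $z_1,\dots,z_N$ independently from $Q_\theta$. For $K:\mathcal X\times\mathcal Z\to\mathbb R$, let $\mathcal L$ be the infimum of $\mathrm{hinge}(F)$ over all $F$ with coordinates in $\operatorname{span}\{K(\cdot,z_i):i\le N\}$. The choice $F=0$ shows that $\mathcal L\le1$.

**Theorem 3 (Main Theorem).** *If the task is four-point $\eta$-independent, then for every $K$ and $N$,*
$$\mathbb E\,\mathcal L\ \ge\ 1-100\,NR\,\eta^{1/50}.$$
*If moreover $\eta\le(100NR)^{-50}$, then the least misclassification probability of such an $F$, with ties counted as errors, has expectation at least $(100NR)^{-12}$.*

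The hinge loss controls other convex losses. Cross-entropy is nonnegative, and Jensen's inequality gives $\log\sum_re^{F_r}\ge\log R+\bar F$. Under the same test distribution we therefore have
$$\mathrm{ce}(F)\ge\log R\cdot\mathrm{hinge}(F/\log R).\tag{2}$$
A similar bound holds for every nonnegative convex loss that is symmetric in the categories and depends only on $F-\bar F$. Indeed, a symmetrized subgradient at zero gives an affine minorant that depends only on $F_r-\bar F$.

The nearest neighbor bound of [1] is expressed through the law of two sentences. For kernel machines, even three points do not suffice.

**Theorem 4.** *For every $\eta>0$ there are a random binary task and a function $K$ with the following properties. Any three training or test points, from any categories, are within total variation $\eta$ of independent uniform points. Nevertheless $\mathbb E\,\mathcal L\le0.03$ for $N=10$.*

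## 4 Arbitrary Subcategory Frequencies

We return to the model of Section 2. For $1\le k\le L$ define
$$D=\sum_{i=0}^k\binom Li(n_c-1)^i\le(Ln_c)^k,\qquad B=\frac{s_c}{16L^2n_c^4}.$$

**Theorem 5.** *Let $0<\epsilon<1/4$, and let the positive integers $m$ and $N$ satisfy*
$$m\ge\frac{4RD^3}{\epsilon^3},\qquad N\le\frac{\epsilon^2B^{k/200}}{500RD}.\tag{3}$$
*Then, for all frequencies, every $K$ and every set $I$ of $m$ indices,*
$$\mathrm{ce}_I^\star(K)\ge(1-4\epsilon)\log R\qquad\text{and}\qquad\mathrm{ce}^\star(K)\ge(1-4\epsilon)\log R\sum_{j>m}p_j.$$

The feature learner works as follows.

1. Let $\hat t(v,\ell)$ be the fraction of training examples that have label $1$ and word $v$ in position $\ell$.
2. Join $v$ and $v'$ if $\max_\ell|\hat t(v,\ell)-\hat t(v',\ell)|<p_1/(2Rs_c)$. Represent each word by its connected component.
3. If the test sentence has the same representation as some training sentence, give probability $1-1/N$ to the label of one such sentence and spread the rest evenly over all labels. Otherwise guess uniformly.

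**Theorem 6.** *For $N\ge2$, this learner satisfies*
$$\mathbb E\,\mathrm{ce}\le\log R\sum_jp_j\Big(1-\frac{p_j}R\Big)^N+\frac2N+\log(NR)\Big(n_c^2e^{-L/n_c}+2Ln_we^{-Np_1^2/(35Rs_c)}+Nn_c^{-L}\Big).$$

Up to the last two terms, the feature learner pays only for subcategories it has never seen. A kernel machine pays essentially the whole mass beyond rank $m$, including subcategories it has seen many times.

## 5 Proof Outline — Normal Form and Peeling

Condition (1) controls only bounded functions of a few points. A kernel may take values on unboundedly many scales, and a predictor may rely on large cancellations. The proof removes these two difficulties in three stages.

First, we put an arbitrary kernel into a task-independent normal form. After its rows and columns are rescaled, it becomes a low-rank matrix with bounded singular vectors plus a residual that is rarely large. Independent columns are nearly orthogonal in a suitable sense. By (1), so are the columns attached to the training points, and this excludes cancellations.

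Second, (1) shows that every predictor in the span makes errors that are sizable relative to the row scale. A predictor with bounded loss must therefore be polynomially bounded on the rows of smallest scale. On those rows, (1) shows that it is uncorrelated with the label.

Third, we remove those rows, recompute the normal form and repeat.

The data model itself violates (1), because its familiar subcategories leak the concepts. To prove Theorem 5, we enlarge the training set and slightly reweight the test subcategories so that all latent distributions become $k$-wise uniform. This costs a factor of order $D$ in the sample size and gives $\eta\le B^{-k/4}$. Enlarging to a common input distribution would instead cost about $n_c^L$, which is superpolynomial in $N$ in Theorem 2.

## 6 Limitations

Our chance-level bounds concern convex losses. For misclassification, Theorem 3 gives only an inverse polynomial. Strong constant-error bounds for explicit problems would imply new circuit lower bounds, even with a common input distribution [2].

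Theorem 5 needs many subcategories per category, and its constants are large. It says nothing about the numerical example of [1]. Finally, our feature learner is a clustering procedure, and we do not analyze gradient descent.

---

# Appendix

Section A constructs the normal form, and Section B proves Theorem 3. Section C proves Theorem 5. Section D proves Theorems 6, 1 and 2. Section E proves Theorem 4.

## A A Normal Form for Arbitrary Kernels

In this section $x\sim P$ and $z,z'\sim Q$ are independent, with $P$ and $Q$ fully supported on finite sets. The variable $\sigma$ is an independent uniform sign. We identify functions of $(x,z)$ with operators from $L^2(Q)$ to $L^2(P)$.

**Lemma 1.** *Let $K$ be arbitrary, $\gamma>0$, $d\ge1$ and $0<\delta<1/2$. There are positive functions $a(x)$ and $b(z)$, and a function $S(x,z)$ with singular value decomposition $\sum_k\lambda_ku_k(x)v_k(z)$, $\lambda_k>0$, for which the following holds. Define*
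$$h=\frac{K(x,z)+\gamma\sigma}{a(x)b(z)}-S(x,z),\qquad\hat h=\frac h{\max(1,|h|)},$$
$$J(x,z)=\mathbb E_\sigma\frac h{\max(1,h^2)},\qquad\Lambda(z,z')=\mathbb E_x\,J(x,z)S(x,z').$$

*(i) For every $x$, $\ \mathbb E_{z,\sigma}\hat h^2\le\delta$ and $\sum_ku_k(x)^2\le d$.*

*(ii) For every $z$, $\ \mathbb E_{x,\sigma}\hat h^2+\Lambda(z,z)=\delta$.*

*(iii) $\Lambda$ is symmetric positive semidefinite, $\mathbb E\Lambda(z,z')^2\le\delta^2/d$, and $\|J\|_{\rm op}^2\le\delta/d$.*

*Proof.* Put $\tau=\delta/d$. Let $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=\frac12+\log|t|$ otherwise. Then $\rho$ is continuously differentiable, $J=\mathbb E_\sigma\rho'(h)$ and $h\rho'(h)=\hat h^2$. Let $\phi(0)=0$ and $\phi'(t)=\min(\sqrt\tau,\tau/t)$. We minimize
$$\mathbb E\,\rho(h)+\delta\,\mathbb E\log\big(a(x)b(z)\big)+\sum_k\phi(\lambda_k)\tag{4}$$
over $a$, $b$ and $S$.

A minimizer exists. To see this, write $t=\log(a(x)b(z))$. For one of the two signs we have $|h|\ge\gamma e^{-t}$, so
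$$\mathbb E_\sigma\rho(h)+\delta t\ge\tfrac12(\log\gamma-t)_++\delta t.$$
The right side is bounded below and tends to infinity with $|t|$. Also $\phi(\lambda)\to\infty$ as $\lambda\to\infty$. The objective depends on $a$ and $b$ only through their product, so we may fix one value of $a$. Its sublevel sets are then compact.

Consider optimality in $S$. The function $\psi(t)=\sqrt\tau\,t-\phi(t)$ is continuously differentiable and vanishes near zero. Hence the last term of (4) is $\sqrt\tau$ times the nuclear norm of $S$, minus a differentiable function with gradient $\sum_k\psi'(\lambda_k)u_k\otimes v_k$. The first term has gradient $-J$.

By [20], the subgradients of the nuclear norm at $S$ are the operators $\sum_ku_k\otimes v_k+U$ with $\|U\|_{\rm op}\le1$, $Uv_k=0$ and $U^*u_k=0$ for all $k$. So for one such $U$,
$$J=\sum_k\phi'(\lambda_k)\,u_k\otimes v_k+\sqrt\tau\,U.$$
It follows that $\|J\|_{\rm op}^2\le\tau$ and that $\Lambda=\sum_k\lambda_k\phi'(\lambda_k)\,v_k\otimes v_k$. The eigenvalues of $\Lambda$ lie in $[0,\tau]$.

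The derivative of $h$ with respect to $\log b(z)$ is $-(h+S)$. Optimality in $b(z)$ therefore gives $\mathbb E_{x,\sigma}[\rho'(h)(h+S)]=\delta$, which is (ii). In particular $\operatorname{tr}\Lambda\le\delta$, so $\mathbb E\Lambda(z,z')^2\le\tau\delta$. This proves (iii).

In the same way, optimality in $a(x)$ gives
$$\mathbb E_{z,\sigma}\hat h^2+\sum_k\lambda_k\phi'(\lambda_k)u_k(x)^2=\delta.$$
This proves the first half of (i). Bessel's inequality gives
$$\sum_k\phi'(\lambda_k)^2u_k(x)^2\le\mathbb E_zJ(x,z)^2\le\mathbb E_{z,\sigma}\hat h^2.$$
Since $\phi'(t)^2+t\phi'(t)\ge\tau$, the last two displays yield $\tau\sum_ku_k(x)^2\le\delta$. ∎

## B Four-Point Independence and Generalization Error

### B.1 Preliminaries

We may assume $\eta>0$. Set
$$n=\eta^{-1/50},\qquad\epsilon=NR/n,\qquad d=n^4,\qquad\delta=n^{-10},\qquad\mu=n^{-12}.$$
Theorem 3 is trivial when $\epsilon>1/100$, so assume $\epsilon\le1/100$. Then $N\le n/200$.

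Fix $\gamma>0$. Attach independent uniform signs $\sigma_1,\dots,\sigma_N$ to each test point, and replace $K(x,z_i)$ by $K(x,z_i)+\gamma\sigma_i$. Let $\mathcal L_\gamma$ be the resulting infimum. For fixed coefficients the loss is continuous in $\gamma$, so $\limsup_{\gamma\to0}\mathcal L_\gamma\le\mathcal L$. Since $\mathcal L_\gamma\le1$, the reverse Fatou lemma shows that it suffices to bound $\mathbb E\mathcal L_\gamma$ from below.

From now on the span refers to the perturbed functions, and averages over test points include the signs. Subtracting the mean coefficient vector does not change the loss. We therefore assume that the coefficient vectors of $F_1,\dots,F_R$ sum to zero, and call such an $F$ *centered*.

**Lemma 2.** *Let $g(x,z,z')$ be a fixed function with values in a Euclidean unit ball. If $z,z'$ are independent draws from $Q_\theta$, then*
$$\mathbb E\big|(P_{\theta,r}-P)[g(\cdot,z,z')]\big|^2\le8\eta.$$

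*Proof.* Expand the square. This gives four terms $\pm\mathbb E\langle g(x,z,z'),g(x',z,z')\rangle$, two of each sign, in which each of $x,x'$ comes from either $P_{\theta,r}$ or $P$. Resampling a coordinate from $P$ does not increase the distance in (1). So all four expectations are within $2\eta$ of the same number. ∎

### B.2 One Block of Test Points

**Lemma 3.** *Let $\pi:\mathcal X\to[0,1]$ be a fixed function with $P[\pi]\ge\epsilon$. There are a fixed function $\xi$ with $0\le\xi\le\pi$ and $P[\xi]=\mu$, and an event of probability at least $1-8\epsilon$, with the following property. On this event, every centered $F$ in the span with $\mathrm{hinge}(F)\le1$ satisfies*
$$\frac1R\sum_rP_{\theta,r}\big[\xi(1-F_r)_+\big]\ge(1-21\epsilon)\mu.$$

*Proof.* Apply Lemma 1 to $Q$ and to $P^\pi=\pi P/P[\pi]$, on the support of $\pi$. Choose $\xi$ by taking mass $\mu$ from $\pi$ in increasing order of $a$. There is then a number $A>0$ such that $a\le A$ where $\xi>0$, and $a\ge A$ where $\pi-\xi>0$.

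Write $h_i=h(x,z_i,\sigma_i)$ and define the vector
$$\Psi=\big((\sqrt\delta\,u_k(x))_k,\ \hat h_1,\dots,\hat h_N\big).$$
By (i), $|\Psi|^2\le\delta d+N$, so $|\Psi|\le2N$.

Consider a function $G=\sum_i\alpha_i(K(x,z_i)+\gamma\sigma_i)$ in the span. Put $\beta_i=\alpha_ib(z_i)$ and $g=\sum_i\beta_iS(\cdot,z_i)=\sum_kg_ku_k$. The vector $w=((g_k/\sqrt\delta)_k,\beta)$ depends linearly on $\alpha$, and
$$\frac Ga=g+\sum_i\beta_ih_i,\qquad\langle w,\Psi\rangle=g+\sum_i\beta_i\hat h_i,\qquad|g|\le\sqrt{\delta d}\,|w|=n^{-3}|w|.\tag{5}$$

*Step 1: large residuals rarely overlap.* Define
$$\omega=\prod_i\frac1{\max(1,|h_i|)},\qquad\mathcal E=\sum_i\hat h_i^2\Big(n^{-3}+\sum_{j\ne i}|\hat h_j|\Big).$$
The $i$-th factor of $\omega$ differs from one only when $\hat h_i^2=1$. Hence $1-\omega\le\sum_i\hat h_i^2$ and $|\omega h_j-\hat h_j|\le|\hat h_j|\sum_{i\ne j}\hat h_i^2$. Together with (5), this gives
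$$\Big|\frac{\omega G}a-\langle w,\Psi\rangle\Big|\le|w|\,\mathcal E,\qquad1-\omega\le n^3\mathcal E.\tag{6}$$

If the $z_i$ were independent draws from $Q$, then (i) would bound the mean of $\mathcal E$ at each $x$ by $N\delta(n^{-3}+N\sqrt\delta)\le2Nn^{-13}$. Now $\mathcal E$ is a sum of $N^2$ terms in $[0,1]$, each involving at most two training points. So for $t\in\{\pi,\xi\}$, condition (1) gives
$$\mathbb E\,P_{\theta,r}[t\mathcal E]\le2Nn^{-13}P[t]+N^2\eta\le3Nn^{-13}P[t].$$
By Markov's inequality, except with probability $6\epsilon$,
$$P_{\theta,r}[\pi\mathcal E]\le\mu\quad\text{and}\quad P_{\theta,r}[\xi\mathcal E]\le\mu^2\qquad\text{for all }r.\tag{7}$$

*Step 2: there are no cancellations.* Let $\Gamma_{ij}=P^\pi[\hat h_i\hat h_j]+\Lambda(z_i,z_j)$. This matrix is positive semidefinite, and its diagonal equals $\delta$ by (ii). In particular $|\Gamma_{ij}|\le\delta$.

Put $\bar h(x,z)=\mathbb E_\sigma\hat h$, and note that $|\bar h-J|\le\mathbb E_\sigma\hat h^2$. For $i\ne j$ the signs are independent, so
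$$\Gamma_{ij}=P^\pi\big[J(\cdot,z_i)\bar h(\cdot,z_j)\big]+P^\pi\big[(\bar h-J)(\cdot,z_i)\,\bar h(\cdot,z_j)\big]+\Lambda(z_i,z_j).$$
Suppose first that $z_i,z_j$ are independent draws from $Q$. The first term has mean absolute value at most $\|J\|_{\rm op}\sqrt\delta\le\delta/\sqrt d$, by (ii) and (iii). The second has mean absolute value at most $\delta^{3/2}$, by (i). The third has mean absolute value at most $\delta/\sqrt d$, by (iii).

Passing to the true law adds at most $\delta\eta$, so $\mathbb E|\Gamma_{ij}|\le4\delta/n^2$. Except with probability $8\epsilon^2$, we thus have $\sum_{i\ne j}|\Gamma_{ij}|\le\delta/2$, and all eigenvalues of $\Gamma$ are at least $\delta/2$.

Let $q=\sum_i\beta_i\hat h_i$. Replacing $\bar h$ by $J$, and using (ii) and (5), we obtain
$$P^\pi[gq]\ge\sum_{i,j}\beta_i\beta_j\Lambda(z_i,z_j)-N\delta n^{-3}|w|^2.$$
The double sum is nonnegative, and $\delta|w|^2=P^\pi[g^2]+\delta|\beta|^2$. So, simultaneously for all $\alpha$,
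$$P^\pi\big[\langle w,\Psi\rangle^2\big]\ge P^\pi[g^2]+\beta^\top\Gamma\beta-2N\delta n^{-3}|w|^2\ge\frac\delta4|w|^2.\tag{8}$$

*Step 3: moments transfer to the task.* Consider the four quantities
$$Y\in\big\{\pi\Psi\Psi^\top,\ \ \pi\Psi,\ \ \xi(a/A)\Psi,\ \ \xi\big\}.$$
Treat $(\sqrt\delta u_k)_k$ as a single block, and use the Frobenius norm for matrices. Each $Y$ then has at most $(N+1)^2$ blocks. After averaging over the signs, each block has norm at most one and involves at most two training points. Lemma 2 gives $\mathbb E|(P_{\theta,r}-P)[Y]|^2\le32N^2\eta$. Except with probability $128RN^2\eta/\mu^4\le128\epsilon^2$,
$$\big|(P_{\theta,r}-P)[Y]\big|\le\mu^2\qquad\text{for all }r\text{ and all four }Y.\tag{9}$$

The three failure probabilities sum to at most $8\epsilon$. We assume (7), (8) and (9) from now on.

*Step 4: errors bound the coefficients.* Let $F$ be centered, and let $w_r$ be the vector associated with $F_r$. Put $f_r=\langle w_r,\Psi\rangle$ and $W=\frac1R\sum_r|w_r|$. Abbreviate $\frac1R\sum_rP_{\theta,r}[Y_r]$ by $\mathbf E[Y_r]$. Since $\sum_rw_r=0$, (9) gives
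$$|\mathbf E[\pi f_r]|\le\mu^2W,\qquad|\mathbf E[\xi af_r]|\le\mu^2AW.\tag{10}$$
By (8) and (9),
$$P_{\theta,r}[\pi f_r^2]\ge(\epsilon\delta/4-\mu^2)|w_r|^2\ge\epsilon\delta|w_r|^2/5.$$
Since $|f_r|\le2N|w_r|$ and $\epsilon\delta/N=Rn\mu$, it follows that $\mathbf E[\pi|f_r|]\ge n\mu W/5$. By (10), the negative parts satisfy
$$\mathbf E[\pi(f_r)_-]\ge(n\mu/10-\mu^2)W.$$
Also $\mathbf E[\xi|f_r|]\le4N\mu W$, because $P_{\theta,r}[\xi]\le2\mu$. Combining these bounds with (6) and (7), we get
$$\mathbf E\Big[(\pi-\xi)\frac{\omega\,(F_r)_-}a\Big]\ge\Big(\frac n{10}-4N-2\Big)\mu W\ge\frac{n\mu W}{20}.\tag{11}$$
The left side is at most $\mathrm{hinge}(F)/A$. So $\mathrm{hinge}(F)\le1$ implies $AW\le20/(n\mu)$.

*Step 5: the loss on the block.* Since $0\le\omega\le1$, (6) gives
$$(1-F_r)_+\ge\omega-\omega F_r\ge1-n^3\mathcal E-af_r-a|w_r|\mathcal E.$$
Multiply by $\xi$ and average. By (7), (9) and (10),
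$$\mathbf E[\xi(1-F_r)_+]\ge\mu-\mu^2-n^3\mu^2-2\mu^2AW\ge(1-42/n)\mu\ge(1-21\epsilon)\mu.\qquad∎$$

### B.3 Conclusion of Proof

Start from $\pi=1$. As long as $P[\pi]\ge\epsilon$, apply Lemma 3 and replace $\pi$ by $\pi-\xi$. This produces fixed functions $\xi_1,\dots,\xi_T$ with $\sum_t\xi_t\le1$ and $T\mu\ge1-\epsilon$, together with events $\mathcal G_1,\dots,\mathcal G_T$.

The infimum defining $\mathcal L_\gamma$ may be restricted to centered $F$ with $\mathrm{hinge}(F)\le1$. Therefore $\mathcal L_\gamma\ge(1-21\epsilon)\mu\sum_t\mathbf 1_{\mathcal G_t}$, and
$$\mathbb E\mathcal L_\gamma\ge(1-21\epsilon)(1-8\epsilon)(1-\epsilon)\ge1-30\epsilon.$$
This proves the first claim of Theorem 3.

For the second claim, increase $\eta$ so that $n=100NR$, and take $\pi=1$. Inequality (11) did not use the assumption $\mathrm{hinge}(F)\le1$. By (5), $\omega|F_r|/a\le2N|w_r|\le2NRW$. If $W>0$, the true category therefore has a below-average score with probability at least $n\mu/(40NR)=2.5\mu$. If $W=0$, all scores tie.

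These conclusions hold on an event of probability at least $0.92$, so the expected least error is at least $\mu=(100NR)^{-12}$. A strictly correct prediction stays correct for small $\gamma$, so the bound passes to $\gamma=0$ as in Section B.1. ∎

## C Four-Point Independence in the Data Model

A distribution on sequences of concepts is *$k$-wise uniform* if all its marginals on $k$ positions are uniform. We identify $\mathcal C$ with the group $\mathbb Z_{n_c}$. We will use the following fact, obtained by integrating the tail:
$$\mathbb P(|Y|>t)\le2e^{-2st^2}\ \text{ for all }t>0\quad\Longrightarrow\quad\mathbb E|Y|^i\le(i/s)^{i/2}\ \text{ for all }i\ge2.\tag{12}$$

**Lemma 4.** *Let $\nu$ be $k$-wise uniform on $\mathcal C^{4L}$, and suppose $B\ge4$. Draw $\varphi$ uniformly, independently draw $\mathbf c\sim\nu$, and let $\mathbf c$ generate $4L$ words. The law of these words is within total variation $B^{-k/4}$ of uniform.*

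*Proof.* Let $f=n_c^{4L}\nu$. Given $\varphi$, the words have density $f(\varphi(\mathbf x))$ relative to the uniform law, where $\varphi$ acts on each word. Let $\varphi'$ be an independent equipartition and put $T_{ab}=|\varphi^{-1}(a)\cap\varphi'^{-1}(b)|/s_c$. The chi-square divergence of the averaged law from uniform satisfies
$$1+\chi^2=\mathbb E\langle f,T^{\otimes4L}f\rangle,$$
with the inner product taken under the uniform measure.

By $k$-wise uniformity, the orthogonal (Efron–Stein) decomposition of $f$ over sets of positions is $f=1+\sum_{|V|>k}f_V$. Each $f_V$ is a projection of the marginal density on $V$. That density has mean one and is at most $n_c^{|V|}$, so $\|f_V\|^2\le n_c^{|V|}$.

The matrix $T$ is doubly stochastic. Hence $T^{\otimes4L}$ preserves each subspace of the decomposition, and its norm on the subspace indexed by $V$ is at most $\lambda^{|V|}$, where $\lambda^2=\sum_{a,b}(T_{ab}-1/n_c)^2$.

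By Hoeffding's inequality for sampling without replacement [21], $T_{ab}-1/n_c$ satisfies the hypothesis of (12) with $s=s_c$. Minkowski's inequality then gives $\mathbb E\lambda^i\le n_c^i(i/s_c)^{i/2}$ for $i\ge2$. Using $i^{i/2}\le i!$, we find
$$\chi^2\le\sum_{i>k}\binom{4L}in_c^{2i}\Big(\frac i{s_c}\Big)^{i/2}\le\sum_{i>k}B^{-i/2}\le B^{-k/2}.$$
The total variation distance is at most $\sqrt{\chi^2}$. ∎

Let $\mathcal P_k$ be the span of the functions on $\mathcal C^L$ that depend on at most $k$ positions. It has dimension $D$. A distribution is $k$-wise uniform exactly when it agrees with the uniform law on $\mathcal P_k$.

**Lemma 5.** *For every distribution $\nu$ on $\mathcal C^L$ there is a $k$-wise uniform distribution $\nu'\ge\nu/D$.*

*Proof.* The $k$-wise uniform distributions form a polytope defined by nonnegativity and $D$ linear equations. A vertex $\nu_0$ has at most $D$ atoms. After a translation we may assume $\nu_0(0)\ge1/D$. Take $\nu'$ to be the convolution $\nu*\nu_0$. ∎

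**Lemma 6.** *Let $\mathbf c_1,\dots,\mathbf c_m$ be independent and uniform in $\mathcal C^L$, and let $0<\epsilon<1$. With probability at least $1-4D^3/(m\epsilon^2)$, there are weights $0\le q_j\le(1+\epsilon)/m$ such that placing mass $q_j$ at $\mathbf c_j$ gives a $k$-wise uniform distribution.*

*Proof.* Let $\chi=(\chi_1,\dots,\chi_D)$ be an orthonormal basis of $\mathcal P_k$ with $\chi_1=1$. The space is translation invariant, so $|\chi|^2$ is constant and equals $D$.

The matrix $\Sigma=\frac1m\sum_j\chi(\mathbf c_j)\chi(\mathbf c_j)^\top$ satisfies $\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le D^2/m$. With the stated probability, $\|\Sigma-\mathrm{Id}\|_F\le\epsilon/(2\sqrt D)$, and then $\|\Sigma^{-1}-\mathrm{Id}\|_{\rm op}\le\epsilon/\sqrt D$. The weights $q_j=\frac1m\chi(\mathbf c_j)^\top\Sigma^{-1}e_1$ satisfy $|mq_j-1|\le\epsilon$ and $\sum_jq_j\chi(\mathbf c_j)=e_1$. ∎

*Proof of Theorem 5.* Since $N\ge1$ and $D\ge2^k$, condition (3) forces $B\ge4$. We construct an instance of Theorem 3 in which $\theta$ is the task of Section 2.

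For each $r$, apply Lemma 6 to $(\mathbf c_{r,j})_{j\in I}$ and call the resulting distribution $\nu_r$. If the lemma fails, let $\nu_r$ be uniform on $\mathcal C^L$. By (3), it succeeds for all $r$ with probability at least $1-\epsilon$. Let $P_{\theta,r}$ be the law of a sentence generated from $\nu_r$.

Let $\nu$ be the law of the latent sequence of a training example, and take $\nu'$ from Lemma 5. Let $\mathcal Z=\mathcal X\times\{0,1\}$. Let $Q_\theta$ be the law of a sentence generated from $\nu'$, together with an independent fair bit. Define $K'(\mathbf x,(\mathbf z,1))=K(\mathbf x,\mathbf z)$ and $K'(\mathbf x,(\mathbf z,0))=1$.

The distribution $\nu'\otimes\nu'\otimes\nu_r\otimes\nu_r$ is $k$-wise uniform and does not depend on $\varphi$. Apply Lemma 4 conditionally on the latent sequences of the task. This gives (1) with uniform $P$ and $Q$ and with $\eta=B^{-k/4}$. With $N'=\lceil4ND/\epsilon\rceil\le5ND/\epsilon$ training points, Theorem 3 and (3) yield
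$$\mathbb E\mathcal L\ge1-500NDR\,B^{-k/200}/\epsilon\ge1-\epsilon.$$

Since $\nu'\ge\nu/D$, we can mark independent draws from $Q_\theta$, each with probability $1/(2D)$, so that the marked draws are independent training sentences with bit $1$. The expected time needed to see $N$ marks and one bit $0$ is at most $2ND+2\le4ND$. So, with probability at least $1-\epsilon$, the span of the first $N'$ functions $K'(\cdot,z_i)$ contains $1,K(\cdot,\mathbf x_1),\dots,K(\cdot,\mathbf x_N)$.

Suppose this happens and Lemma 6 succeeds for all $r$. The bound on the weights and (2) then give $\mathrm{ce}_I(F)\ge\mathcal L\log R/(1+\epsilon)$ for all $F\in\mathcal F_K$. Since $\mathcal L\le1$,
$$\mathrm{ce}_I^\star(K)\ge\frac{1-3\epsilon}{1+\epsilon}\log R\ge(1-4\epsilon)\log R.$$

For the second claim, split the indices into consecutive blocks $I_1,I_2,\dots$ of size $m$. The frequencies are nonincreasing, so
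$$\mathrm{ce}(F)\ge\sum_tmp_{tm}\,\mathrm{ce}_{I_t}(F)\qquad\text{and}\qquad\sum_tmp_{tm}\ge\sum_{j>m}p_j.$$
Apply the first claim to each block. ∎

## D Upper Bounds and Scaling Laws

*Proof of Theorem 6.* Given the task, $\hat t(v,\ell)$ has mean
$$t(v,\ell)=\frac1{Rs_c}\sum_jp_j\mathbf 1\{\mathbf c_{1,j}(\ell)=\varphi(v)\}\le\frac1{Rs_c}.$$
This mean depends on $v$ only through $\varphi(v)$.

Fix two distinct concepts and condition on all $\mathbf c_{1,j}$ with $j\ge2$. In each position $\ell$, at least one value of $\mathbf c_{1,1}(\ell)$ makes the two means differ by at least $p_1/(Rs_c)$. So every pair of concepts is separated by this amount in some position, except with probability $n_c^2e^{-L/n_c}$.

By Bernstein's inequality, all errors $|\hat t-t|$ are below $p_1/(4Rs_c)$, except with probability $2Ln_we^{-Np_1^2/(35Rs_c)}$. When both events hold, the learner recovers the concepts exactly.

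The test example shares its latent sequence with a training example from a different subcategory with probability at most $Nn_c^{-L}$.

Outside these three exceptional events, the loss is at most $2/N$ if the test subcategory occurs in the training set, and equals $\log R$ if it does not. The latter has probability $\sum_jp_j(1-p_j/R)^N$. In all cases the loss is at most $\log(NR)$. ∎

*Proof of Theorem 1.* For (a), take $\epsilon=1/400$, $m=n_w$ and $k=\lceil c_1L\rceil$. If $c_1$ is small and $n_w$ is large, then $D\le(eLn_c/k)^k\le n_w^{1/4}$ and $B\ge n_w^{1/2}$. Condition (3) then holds for all $N\le n_w^{c_1L/800}$, and Theorem 5 applies.

For (b), every term in Theorem 6 tends to zero as $n_w\to\infty$, provided $C$ is large. Finally, $\mathrm{ce}_I\le2\,\mathrm{ce}$. ∎

*Proof of Theorem 2.* For large $C$, the hypotheses force $L$ to be large. Since $N^\kappa\ge L$, constant factors can be absorbed into powers of $N^\kappa$.

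(a) Take $\epsilon=1/8$ and $k=\lceil1600\log N/\log n_w\rceil$. For large $C$ we have $k\le L$, $B\ge n_w^{1/2}$ and $D\le L^{2k}\le n_w^{k/800}$. The upper limit on the sample size in (3) is thus at least
$$\frac{n_w^{k/800}}{32000R}\ge\frac{N^2}{32000R}\ge N.$$
Theorem 5 applies with $m=2048RD^3\le L^{7k}\le N^{12000\kappa}$. The claim follows because $\sum_{j>m}p_j=\Theta(m^{1-\alpha})$.

(b) Let $k=\lfloor\log N/(4\log n_w)\rfloor$, so that $2\le k\le\sqrt L/4$. Use the kernel
$$K(\mathbf x,\mathbf z)=\Big(\frac1L\,\big|\{\ell:\mathbf x(\ell)=\mathbf z(\ell)\}\big|\Big)^k.$$
Put $m=\lceil L^{k/8}\rceil$, so that $m\ge N^{\kappa/64}$. Define
$$O(\mathbf x,\mathbf c)=\frac1L\sum_\ell\frac{n_c\mathbf 1\{\varphi(\mathbf x(\ell))=\mathbf c(\ell)\}-1}{n_c-1},\qquad F_r(\mathbf x)=\log m\sum_{j\le m}O(\mathbf x,\mathbf c_{r,j})^k.$$
The overlap $O(\mathbf x,\mathbf c)$ equals one if $\mathbf c$ generated $\mathbf x$. For an independent uniform $\mathbf c$, it is an average of $L$ independent centered variables in $[-1,1]$. Hoeffding's inequality and (12) then give $\mathbb E|O(\mathbf x,\mathbf c)|^k\le(4k/L)^{k/2}\le L^{-k/4}$.

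On a test sentence from subcategory $(r,j)$, the vector $F$ therefore equals $(\log m)\mathbf 1\{j\le m\}e_r$, up to an error of expected $\ell_1$ norm at most $4R(\log m)/m$. Cross-entropy is $1$-Lipschitz in that norm, so
$$\mathbb E\,\mathrm{ce}(F)\le\log R\sum_{j>m}p_j+\frac{R(1+4\log m)}m.$$

The function $O(\cdot,\mathbf c)$ is linear in the unit-norm one-hot encoding of $\mathbf x$, with squared weight norm at most $n_w$. Taking $k$-th tensor powers, the kernel norm of $F$ satisfies
$$\|F\|^2\le R(m\log m)^2n_w^k\le16RN^{3/8}.$$

We use the following result [22, Corollary 13.8]. For a convex $\rho$-Lipschitz loss, the minimizer of the empirical loss plus $\lambda\|\cdot\|^2$ has expected loss at most $\mathrm{loss}(F)+\lambda\|F\|^2+2\rho^2/(\lambda N)$, for every $F$. Here $\rho=\sqrt2$. With $\lambda=N^{-1/2}$, the last two terms sum to at most $(16R+4)N^{-1/8}$. This proves (b).

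(c) In Theorem 6, the first sum is at most $\sum_j\min(p_j,R/N)$, which is of order $N^{1/\alpha-1}$. Since $L^{C^2}\le n_w^C\le N\le e^{\sqrt L}$, each of the three exceptional probabilities is at most $N^{-2}$ for large $C$. ∎

## E Three Points Do Not Suffice

*Proof of Theorem 4.* Let $q$ be a large prime and $\mathcal X=\mathcal Z=\mathbb F_q^9$. Let $\theta$ be uniform in $GL_9(\mathbb F_q)$. Represent $u\in\mathbb F_q$ by an integer with $|u|\le(q-1)/2$. Put $s(u)=\operatorname{sign}(u)$ if $1\le|u|\le(q-3)/2$, and $s(u)=0$ otherwise.

A test point with label $y=\pm1$ and a training point are given by
$$x=\theta\,(u,\,1,\,y\,s(u),\,v,\,0),\qquad z=\theta^{-\top}(1,\,t,\,e,\,0,\,v').$$
Here $u,t\in\mathbb F_q$, $e\in\{0,1\}$ and $v,v'\in\mathbb F_q^3$ are fresh uniform variables, and $0$ denotes the zero vector of $\mathbb F_q^3$. Thus $x\cdot z=u+t+ey\,s(u)$.

Consider any three points. Those of the same kind are linearly independent, except with probability $O(1/q)$. The group acts transitively on such configurations with prescribed products $x\cdot z$. The same is true of independent uniform points, whose products are within $O(1/q)$ of uniform. It therefore suffices to check that our products are jointly within $O(1/q)$ of uniform.

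If all three points are of the same kind, there are no products. With two training points, the two values of $t$ make the products uniform. With two test points, condition on $t$ and $e$. The two products are then independent, and each is within $O(1/q)$ of uniform because $u\mapsto u+ey\,s(u)$ is injective outside a bounded number of points.

Now let $K(x,z)=\cos(2\pi\,x\cdot z/q)$. With probability $1-22/1024-O(1/q)$, ten training points include two with $e=0$ and two with $e=1$, all with distinct values of $t$. On test points, the span of their kernel functions then contains
$$f=\cos\frac{2\pi u}q-\cos\frac{2\pi(u+y\,s(u))}q.$$
This function has sign $y$, except at the three values of $u$ where it vanishes. A large multiple of $(f,-f)$ has hinge loss $3/q$. Hence $\mathbb E\mathcal L\le22/1024+O(1/q)$, and both claims hold for large $q$. ∎
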